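# Confidence bands for inverse regression models – expansions of every order without Cramér's condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the maximal deviation of a kernel deconvolution estimator from its mean in fixed design regression with an ordinary smooth convolution operator. Birke, Bissantz and Holzmann obtained a Gumbel limit for this statistic. We expand its distribution function in powers of $1/m$, where $m$ is the number of design points per bandwidth. The kernel is band-limited and flat-top, and both $m$ and the inverse bandwidth must grow at least like powers of the sample size $n$. For i.i.d. errors with $q\ge\max(3,2p+2)$ moments, the expansion with $p$ correction terms has error $O(n^\delta(m^{-p-1}+nm^{-q/2}))$ for every $\delta>0$. No smoothness of the error law is required, so lattice errors are covered, and the bound is uniform over all laws with bounded standardized $q$th moment. Under a further rate condition on the kernel we recover the Gumbel limit and evaluate the kurtosis correction. For errors with all moments and a bounded signal with square integrable derivative, a residual bootstrap calibrated on held-out observations gives bands for the mean of the estimator with coverage error $O(n^\delta(n^{-1}+m^{-2}))$.

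Keywords: Confidence bands, Deconvolution, Edgeworth expansion, Lattice errors, Residual bootstrap

## 1 Introduction

Consider the inverse regression model
$$Y_r=(\Psi*\theta)(z_r)+\epsilon_r,\qquad z_r=\frac r{na_n},\quad r=-n,\dots,n,\tag{1}$$
in which $\Psi$ is known, $a_n\to0$, and the errors are i.i.d. with mean zero and variance $\sigma^2>0$. Write $\Phi_f(\omega)=\int f(x)e^{i\omega x}dx$. Given a kernel $k$ and a bandwidth $h$, the $j$th derivative of $\theta$ is estimated by
$$\hat\theta_n^{(j)}(x)=\frac1{2\pi na_n}\sum_{r=-n}^nY_r\int(-i\omega)^je^{-i\omega(x-z_r)}\frac{\Phi_k(h\omega)}{\Phi_\Psi(\omega)}\,d\omega .\tag{2}$$
A confidence band on $[0,1]$ requires the distribution of the maximal deviation of (2) from its mean. The effective sample size for this problem is $m=na_nh$.

Extending the work of Bickel and Rosenblatt (1973), Birke, Bissantz and Holzmann (2008, Theorem 1) derived a Gumbel limit for the maximal deviation. We refer to their paper as BBH. Its journal version also proves consistency of the residual bootstrap. Proksch, Bissantz and Dette (2015) relaxed the conditions on the kernel and bandwidth and treated multivariate predictors. These limit theorems come without a rate.

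In direct problems the Gumbel approximation has only logarithmic accuracy (Hall, 1991). Polynomial rates are obtained from accompanying laws (Konakov and Piterbarg, 1984) or from the supremum of a Gaussian process (Chernozhukov, Chetverikov and Kato, 2014); Kato and Sasaki (2018) apply the latter approach to deconvolution. Hall (1993) used Edgeworth methods to study bootstrap bands. For maxima of finitely many sums, Koike (2024) proves a second-order expansion, assuming Stein kernels and an invertible covariance matrix. The recent preprint arXiv:2612.50355 obtains higher orders under a Cramér condition for pairs of coordinates.

Both of these smoothness conditions exclude lattice errors, and in general such a restriction is needed. For example, the maximum of $n$ standardized moving sums of $m$ random signs lies in $m^{-1/2}\mathbb Z$. It therefore has an atom of mass at least $c(m\log n)^{-1/2}$, and no continuous approximation is accurate to order $1/m$. For a single weighted sum, well spread weights can replace Cramér's condition (Albers, Bickel and van Zwet, 1976; Klartag and Sodin, 2012). For a supremum one has to control all relevant linear combinations of a continuum of weight vectors.

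We show that for the estimator (2), with polynomial bandwidths, the arithmetic of the error law has no effect at any polynomial order. The distribution of the maximal deviation has an expansion in powers of $1/m$ whose accuracy is limited only by the number of finite moments. We know of no earlier expansion of arbitrary order for the maximal deviation of a regression estimator that covers all error laws with enough moments.

The proof rests on two facts. Given most of the errors, the supremum depends on the remaining ones only through a space of small dimension. Moreover, no vector in this space has very small finite differences. The second fact forces the characteristic function to decay on that space, whatever the error law.

Section 2 contains the assumptions and the expansion, Section 3 treats the bootstrap, and Section 4 concludes. The proofs are collected in an appendix.

## 2 Expansions for inverse regression

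### 2.1 Regularity assumptions

The integer $j\ge0$ is fixed throughout.

**Assumption 1.** The function $\Psi$ is real and integrable, $\Phi_\Psi$ has no zeros, and $\omega^\beta\Phi_\Psi(\omega)\to C_\Psi\in\mathbb C\setminus\{0\}$ as $\omega\to\infty$, for some $\beta\ge0$. We also admit the unit mass at zero, which gives direct regression.

**Assumption 2.** The function $\Phi_k$ is real, even and bounded. It vanishes outside $[-1,1]$ and equals one near the origin.

**Assumption 3.** We have $a_n\to0$, and $m\ge n^{c_0}$ and $h\le n^{-c_0}$ for some $c_0>0$.

Since $\Phi_k$ need not be continuous, spectral cut-off is included. As in BBH, put
$$C_{K,1}=\frac1{2\pi|C_\Psi|^2}\int|\omega|^{2(\beta+j)}\Phi_k^2,\qquad C_{K,2}=\frac{\int|\omega|^{2(\beta+j+1)}\Phi_k^2}{\int|\omega|^{2(\beta+j)}\Phi_k^2}.$$
The normalized deconvolution kernel is
$$K_n(z)=\frac1{2\pi}\int e^{-i\omega z}f_n(\omega)\,d\omega,\qquad f_n(\omega)=\frac{(-i\omega)^jh^\beta\Phi_k(\omega)}{C_{K,1}^{1/2}\,\Phi_\Psi(\omega/h)}.$$
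The $f_n$ are uniformly bounded and converge almost everywhere to a function $f_\infty$. Hence $K_n$ converges, uniformly and in $L^2$, to a real kernel $K$ with $\|K\|_2=1$. The next condition is used only in Theorem 2.

**Assumption 4.** For some $c>0$, $\;\|K_n-K\|_2^2+\int_{|z|>1/h}K^2=O(h^c)$.

It holds, for example, if $\Psi$ is a Laplace density and $\Phi_k$ has bounded variation.

### 2.2 Asymptotic expansion of the maximal deviation

For $y\in\mathbb R^{2n+1}$ define the seminorm
$$\|y\|_*=\sup_{0\le t\le1/h}\Big|m^{-1/2}\sum_{r=-n}^ny_rK_n(t-r/m)\Big|.$$
The statistic in Theorem 1 of BBH is
$$M_n=\frac{m^{1/2}h^{\beta+j}}{\sigma C_{K,1}^{1/2}}\sup_{x\in[0,1]}\big|\hat\theta_n^{(j)}(x)-E\hat\theta_n^{(j)}(x)\big|=\|\epsilon/\sigma\|_* .$$
Let $\Gamma$ be standard normal in $\mathbb R^{2n+1}$, and set
$$F_n(u)=P(M_n\le u),\qquad G_n(u)=P(\|\Gamma\|_*\le u),\qquad G_{s,u}(y)=P(\|y+s\Gamma\|_*\le u).$$

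For a tuple $\nu=(\nu_1,\dots,\nu_l)$ of integers $\nu_a\ge2$, write $|\nu|=\sum_a\nu_a$, $\deg\nu=\sum_a(\nu_a-2)$ and
$$D_\nu=\prod_{a=1}^l\Big(\sum_{r=-n}^n\frac{\partial^{\nu_a}}{\partial y_r^{\nu_a}}\Big),\qquad c_\nu(u)=D_\nu G_{1,u}(0).$$
Neither $G_n$ nor $c_\nu$ depends on $\theta$ or on the error law. With $\kappa_3,\kappa_4,\dots$ the cumulants of $\epsilon_0/\sigma$, define
$$E_{n,i}(u)=m^i\sum_{l\ge1}\frac1{l!}\sum_{\substack{\nu_1,\dots,\nu_l\ge3\\ \deg\nu=2i}}c_\nu(u)\prod_{a=1}^l\frac{\kappa_{\nu_a}}{\nu_a!}.$$
For instance, $E_{n,1}=m\,(\kappa_4c_{(4)}/24+\kappa_3^2c_{(3,3)}/72)$. Our main result is the following.

**Theorem 1.** *Suppose that Assumptions 1–3 hold. Let $p\ge0$ be an integer, let $q\ge\max(3,2p+2)$, and assume $E|\epsilon_0/\sigma|^q\le C_q$. Put $r_n=m^{-p-1}+nm^{-q/2}$. Then, for every $\delta>0$,*
$$\sup_{u\in\mathbb R}\Big|F_n(u)-G_n(u)-\sum_{i=1}^pm^{-i}E_{n,i}(u)\Big|\le Cn^\delta r_n.\tag{3}$$
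*Furthermore, for each fixed $\nu$ and all $x\ge0$,*
$$\sup_u|c_\nu(u)|\le Cn^\delta m^{-\deg\nu/2},\qquad \sup_u\{F_n(u+x)-F_n(u)\}\le Cn^\delta(x+r_n).\tag{4}$$
*The constants depend on the error law only through $C_q$.*

**Remark 1.** BBH assume four moments and a bandwidth condition which implies $m\ge n^{2/3}$. Their undersmoothing condition then forces $h\le n^{-c}$. Thus Assumption 3 covers every bandwidth for which they construct a band, and in that range (3) already gives $\sup|F_n-G_n|=O(n^{\delta-1/3})$ under four moments. Their limit theorem also allows $h$ to decrease more slowly than any power of $n$, a case we do not treat. None of the tail and rate conditions in their Assumption 2 is needed for Theorem 1.

**Remark 2.** The term $nm^{-q/2}$ is sharp up to a factor $n^\delta/a_n$. Take symmetric errors with $P(|\epsilon_0|>x)\asymp x^{-q}(\log x)^{-2}$. At least $cna_n$ of the coordinate vectors $e_r$ satisfy $\|e_r\|_*\ge cm^{-1/2}$. Lévy's inequality therefore gives
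$$P(M_n>\log n)\ge c\min\{1,\,na_nm^{-q/2}(\log n)^{-q-2}\}.$$
At $u=\log n$ the expansion differs from one by less than any power of $n$.

We next return to the Gumbel scale. Let
$$u_n(x)=(2\log(1/h))^{1/2}+\frac{x+\log(C_{K,2}^{1/2}/2\pi)}{(2\log(1/h))^{1/2}}.$$

**Theorem 2.** *Suppose that Assumptions 1–4 hold.*

*(a) We have $G_n(u_n(x))\to\exp(-2e^{-x})$. The same is true of $F_n$ if $E|\epsilon_0|^q<\infty$ and $nm^{-q/2}=O(n^{-c})$ for some $q\ge3$ and $c>0$.*

*(b) If the errors have all moments and $\kappa_3=0$, then, locally uniformly in $x$,*
$$F_n(u_n(x))=G_n(u_n(x))-\frac{\log^2(1/h)}m\Big\{\frac{\kappa_4}3\,\|K\|_4^4\,e^{-x}\exp(-2e^{-x})+o(1)\Big\}.$$
*If also $\kappa_4\neq0$, then $\sup_u|F_n(u)-G_n(u)|\asymp m^{-1}\log^2n$.*

In particular, random signs give the exact rate $m^{-1}\log^2n$, in contrast to the moving sums of Section 1.

The uniformity in Theorem 1 also lets us compare two error laws. Subtracting their expansions and using (4) gives the following.

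**Corollary 3.** *Suppose that Assumptions 1–3 hold and $q\ge2p+2+2/c_0$. Consider two standardized error laws whose $q$th absolute moments are at most $C_q$, and whose moments of order at most $2p+2$ differ by at most $\Delta$. For every $\delta>0$, the corresponding distribution functions of $M_n$ differ by at most $Cn^\delta(\Delta/m+m^{-p-1})$.*

## 3 Bootstrap confidence bands

Corollary 3 applies directly to the discrete laws used in resampling. To separate estimation from calibration, suppose that (1) is also observed at $z_r=r/(na_n)$ for $n<r\le2n$. This amounts to holding out a part of the design far from $[0,1]$. The estimator (2) is unchanged.

Estimate the variance by
$$\hat\sigma^2=\frac1{2\lfloor n/2\rfloor}\sum_{i=1}^{\lfloor n/2\rfloor}(Y_{n+2i}-Y_{n+2i-1})^2 .$$
Divide the first $\lfloor\sqrt n\rfloor^2$ held-out observations into consecutive groups of size $\lfloor\sqrt n\rfloor$, and subtract the group means. Let $\hat P$ be the empirical law of these residuals, rescaled to variance one. Draw $\epsilon^*_{-n},\dots,\epsilon^*_{2n}$ independently from $\hat P$. Put $M_n^*=\|(\epsilon_r^*)_{|r|\le n}\|_*$, and compute $\hat\sigma^*$ like $\hat\sigma$, with $\epsilon_r^*$ in place of $Y_r$. Finally, let
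$$q^*=\inf\{u:P^*(M_n^*\le u\hat\sigma^*)\ge1-\alpha\}.$$

**Theorem 4.** *Suppose that Assumptions 1–3 hold, that the errors have all moments, and that $\theta$ is bounded and has a weak derivative in $L^2$. For $\alpha\in(0,1)$ and every $\delta>0$,*
$$P\Big(\sup_{x\in[0,1]}|\hat\theta_n^{(j)}(x)-E\hat\theta_n^{(j)}(x)|\le\frac{\hat\sigma q^*C_{K,1}^{1/2}}{m^{1/2}h^{\beta+j}}\Big)=1-\alpha+O\big(n^\delta(n^{-1}+m^{-2})\big).$$

**Remark 3.** If $m\ge\sqrt n$, the error is $O(n^{\delta-1})$. This is nearly the order found by Hall (1992) for pointwise studentized intervals in direct regression. The band is for $E\hat\theta_n^{(j)}$. By (4) and the independence of $M_n$ and $(\hat\sigma,q^*)$, using it for $\theta^{(j)}$ adds an error of order at most
$$n^\delta m^{1/2}h^{\beta+j}\sup_{[0,1]}|E\hat\theta_n^{(j)}-\theta^{(j)}|.$$

## 4 Conclusions

For polynomial bandwidths and errors with all moments, the law of the maximal deviation is determined to any polynomial accuracy by finitely many cumulants. This holds for discrete and continuous errors alike.

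Several questions remain. We have not replaced the factors $n^\delta$ by logarithms, nor evaluated the skewness coefficient $c_{(3,3)}$ asymptotically. The differencing argument in Lemma 8 also uses that all errors have the same law, so heteroscedastic models would require further work.

## 5 Appendix: Proofs

We take $\sigma=1$ and write $T=1/h$, $L=\log n$ and $\Lambda=(2\log T)^{1/2}$. Both $T$ and $m$ lie in $[n^{c_0},n]$. A small $\delta\in(0,c_0/5)$ is fixed, and $n$ is large. Constants $c,C$ may depend on $\delta$, but the constant implied in $n^{O(\delta)}$ does not. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$, uniformly in the free variables; we denote such quantities by $\mathrm{negl}$.

### 5.1 Localization

For $f\in L^2$ supported in $[-2,2]$, define the sequence
$$[f]_r=\frac1{2\pi\sqrt m}\int e^{i\omega r/m}f(\omega)\,d\omega,\qquad r\in\mathbb Z.$$
Let $\|v\|_I$ be the $\ell^2$ norm over $I\subset\mathbb Z$. The symbols $|v|$ and $\langle\cdot,\cdot\rangle$ refer to $I=\{-n,\dots,n\}$. Parseval's identity gives
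$$\|[f]\|_{Q\mathbb Z}^2=\|f\|_2^2/(2\pi Q)\qquad\text{for integers }1\le Q\le m.\tag{5}$$

Put $w_t=[e^{-i\omega t}f_n]$. Then $w_t(r)=m^{-1/2}K_n(t-r/m)$ and $\|y\|_*=\sup_{t\in[0,T]}|\langle w_t,y\rangle|$. Uniformly in $t$ and $a\ge0$,
$$\|\partial_t^aw_t\|_{\mathbb Z}\le C,\qquad\sup_r|\partial_t^aw_t(r)|\le Cm^{-1/2}.\tag{6}$$
Let $w_t^\infty=[e^{-i\omega t}f_\infty]$. Since $n/m=T/a_n$, we have for $t\in[0,T]$
$$\|w_t-w_t^\infty\|_{\mathbb Z}=\|K_n-K\|_2,\qquad\sum_{|r|>n/2}w^\infty_t(r)^2\le\int_{|z|>T}(K^2+2|KK'|).\tag{7}$$
Consequently, with $\rho(t)=\int K(z)K(z+t)dz$,
$$\sup_{t,t'\in[0,T]}|\langle w_t,w_{t'}\rangle-\rho(t-t')|\to0,\qquad\rho(0)=1,\quad\rho(t)\to0\ \ (|t|\to\infty).\tag{8}$$

Set $u_0=(1-\delta/10)\Lambda$. Call $y\in\mathbb R^{2n+1}$ *good* if at most $n^\delta$ of the intervals $[i-1,i]\cap[0,T]$ contain a point with $|\langle w_t,y\rangle|\ge u_0-3$. Let $J(y)$ be the union of those intervals.

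**Lemma 5.** *Let $\xi$ have independent coordinates satisfying*
$$Ee^{x\xi_r}\le\exp\{(1+L^{-1/2})x^2/2\}\qquad\text{for }|x|\le L/\sqrt m.\tag{9}$$

*(a) Outside an event of negligible probability, $\|\xi\|_*\le L$, $\sup_{t\in[0,T]}|\langle\partial_tw_t,\xi\rangle|\le L$, and $\xi$ is good.*

*(b) $G_n(u_0)$ is negligible.*

*(c) For every $A$, all $y$ and $u$, and all $s>0$, $x\ge0$,*
$$P\big(\big|\|y+s\Gamma\|_*-u\big|\le sx\big)\le C_A(x\sqrt L+n^{-A}).$$

*Proof.* (a) By (6), (9) and Chernoff's bound, $|\langle w_t,\xi\rangle|$ and $|\langle\partial_tw_t,\xi\rangle|$ exceed $L/2$ with probability at most $2e^{-cL^2}$. Also $P(|\xi|>n^2)$ is negligible. A union bound on a grid of mesh $n^{-3}$ proves the first two claims.

Put $\alpha=\delta/10$ and fix an integer $l$. By (8) there is a constant $b_l$ such that $|\sum_{a\le l}\pm w_{t_a}|^2\le l(1+\alpha)$ whenever the $t_a$ are $b_l$-separated. For such points, Chernoff's bound gives
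$$P\big(|\langle w_{t_a},\xi\rangle|\ge u_0-4\text{ for all }a\big)\le2^l\exp\Big\{-\frac{l(u_0-4)^2}{2(1+2\alpha)}\Big\}\le2^lT^{-l(1-5\alpha)}.$$
On a grid of mesh $1/L$, the expected number of separated $l$-tuples with this property is thus at most $(CLT^{5\alpha})^l$. If $\xi$ is not good and the derivative bound holds, a greedy choice produces at least $(n^\delta/2)^l$ such tuples. By Markov's inequality this has probability at most $(CLn^{-\delta/2})^l$, and $l$ is arbitrary.

(b) Fix a small $\varrho>0$. By (8) there are $\lfloor cT\rfloor$ points at which the variables $\langle w_t,\Gamma\rangle$ have pairwise correlations at most $\varrho$. With independent standard normal $N_i$, Slepian's inequality yields
$$G_n(u_0)\le P\Big(\sqrt\varrho N_0+\sqrt{1-\varrho}\max_{1\le i\le cT}N_i\le(1-\alpha+o(1))\Lambda\Big)\le T^{-\alpha^2/(9\varrho)}+\exp(-T^{c'}).$$
Since $\varrho$ can be arbitrarily small, the claim follows.

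(c) By scaling we may take $s=1$. Nazarov's inequality (Chernozhukov et al., 2017) states that a centered Gaussian vector $Z\in\mathbb R^N$ with variances at least $\sigma_0^2$ satisfies
$$P(Z\le z+x\mathbf 1)-P(Z\le z)\le x(\sqrt{2\log N}+2)/\sigma_0\qquad\text{for all }z\in\mathbb R^N.$$
Cut $[0,T]$ into cells of length at most $n^{-A-1}$, and freeze $\langle w_t,\Gamma\rangle$ on each cell. By (a), this changes the supremum by at most $Ln^{-A-1}$, apart from a negligible event. The frozen supremum is at most $u$ exactly when $\pm\langle w_{t_i},\Gamma\rangle\le u-\sup_{t\in\text{cell }i}\pm\langle w_t,y\rangle$ for all $i$ and both signs. Nazarov's inequality applies with $N\le n^{A+3}$. □

**Lemma 6.** *Fix $A$, and let $Q=\lceil L^2\rceil$. Let $v=[f]$ be real, with $f$ supported in $[-1,1]$ and $\|f\|_2\le n^A$. If $I\subset\{-n,\dots,n\}$ is an interval of at least $m$ integers and $\|v\|_I\ge1$, then*
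$$\max_{r\in I}|v_r|\le Cn^{\delta/2}m^{-1/2}\|v\|_I,\qquad\|v\|^2_{I\cap Q\mathbb Z}\ge c\|v\|_I^2/Q .$$

*Proof.* Split $I$ into blocks with lengths between $b=\lfloor mn^{-\delta}\rfloor$ and $2b$. The $i$th derivative of $r\mapsto[f]_r$ is at most $n^Am^{-i}$. On each block, $v$ is therefore within $n^{-5}$ of a Taylor polynomial whose degree depends only on $A$ and $\delta$. For polynomials of bounded degree, the maximum over a block and the root mean squares over the block and over its multiples of $Q$ are comparable. This follows from equivalence of norms and convergence of Riemann sums, because $b/Q\to\infty$. Both claims follow. □

For a good $y$ and a constant $A$ we now construct a subspace $V=V(y,A)$ of $\mathbb R^{2n+1}$. Let $t_i$ be the left endpoints of the intervals forming $J(y)$. Consider the linear map
$$\mathbf c=(c_{ia})\longmapsto\sum_i\sum_{0\le a\le L}c_{ia}\,\partial_t^aw_{t_i}\in\mathbb R^{2n+1},\tag{10}$$
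and let $V$ be spanned by its left singular vectors with singular value at least $n^{-A}$. Every $v\in V$ has a representation (10) with $|\mathbf c|\le n^A|v|$. Moreover,
$$\dim V\le n^\delta(L+1),\qquad\sup_{t\in J(y)}|w_t-P_Vw_t|\le Cn^{-A},\qquad\max_r|P_Ve_r|\le Cn^{\delta/2}m^{-1/2},\tag{11}$$
where $P_V$ is the orthogonal projection. For the second bound, expand $w_t$ about $t_i$. The coefficient vector is bounded, and by (6) the remainder is at most $C/\lfloor L\rfloor!$, which is negligible. The third bound is Lemma 6 applied to unit vectors of $V$.

### 5.2 Decay of the characteristic function

Write $(\Delta_\ell v)_r=v_{r+\ell}-v_r$. For a fixed integer $\gamma\ge1$ put
$$N_\ell(v)=\|\Delta_\ell^\gamma v\|_{\{-n,\dots,n-\gamma\ell\}}.$$
For lattice errors, the characteristic function fails to decay at suitable polynomial sequences. The next lemma keeps $V$ away from all such sequences.

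**Lemma 7.** *Let $C_1=4\gamma+3\beta+3j+1$. For good $y$, all $v\in V(y,A)$ and all integers $\ell\in[m/2,m]$, we have $|v|\le n^{C_1\delta}N_\ell(v)$.*

*Proof.* Let $|v|=1$, and use (10) to extend $v$ to $\mathbb Z$. Then
$$v=[Uf_n],\qquad U(\omega)=\sum_{i,a}c_{ia}(-i\omega)^ae^{-i\omega t_i},\qquad|\mathbf c|\le n^A.$$
Further, $\Delta_\ell^\gamma v=[dUf_n]$ with $d(\omega)=(e^{i\omega\ell/m}-1)^\gamma$, and $|d(\omega)|\ge c|\omega|^\gamma$ on $[-2,2]$.

Call $\mu$ *smooth at scale* $\lambda\in[1/n,1]$ if it is supported in $[-2,2]$ and its $i$th derivative is $O(n^C\lambda^{-i})$ for every $i$, with $C$ fixed. Repeated integration by parts gives two facts about such a function.

(i) If $\mu$ is supported in $[-1,1]$, then $[U\mu]$ has negligible $\ell^1$ norm on the set of $r$ with $\min_i|r/m-t_i|>n^\delta/\lambda$. Here the factors $\omega^a$ cost only a power of $L$.

(ii) For an interval $I$, let $I^+$ be its enlargement by $mn^\delta/\lambda$ on each side. Then
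$$\|[\mu dUf_n]\|_I\le\|\mu\|_\infty\|\Delta_\ell^\gamma v\|_{I^+}+\mathrm{negl}.$$
Indeed, multiplication by $\mu$ is a convolution on $\mathbb Z$ of operator norm $\|\mu\|_\infty$, and its kernel has negligible mass beyond $mn^\delta/\lambda$.

Choose a fixed smooth $\chi$ which equals one near zero and is supported where $\Phi_k=1$. Put $\lambda=n^{-3\delta}$ and $\mu=\chi-\chi(\cdot/\lambda)$.

*Intermediate frequencies.* On the support of $\mu$ we have $|\omega|\ge c\lambda$. Since $\lambda/h\to\infty$, Assumption 1 gives $f_n/f_\infty\to1$ uniformly there. On each half of that support, $f_\infty$ is a nonzero constant times $|\omega|^{\beta+j}$. Thus $\mu f_\infty$ is smooth at scale $\lambda$. By (i), $[U\mu f_\infty]$ is negligible outside $I_0=\{|r|\le2mT\}$, because $n^{4\delta}\le T$. By (5),
$$\|[U\mu(f_n-f_\infty)]\|_{\mathbb Z}=o(1)\,\|[U\mu f_n]\|_{\mathbb Z}.$$
Apply (ii) to $\mu/d$, noting that $I_0^+\subset\{|r|\le3na_n\}$. We obtain
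$$\|[U\mu f_n]\|_{\mathbb Z}\le2\|[U\mu f_n]\|_{I_0}+\mathrm{negl}\le C\lambda^{-\gamma}N_\ell(v)+\mathrm{negl}.$$
It follows that
$$\|U\mu\|_2\le C\lambda^{-\gamma-\beta-j}N_\ell(v)+\mathrm{negl}.\tag{12}$$

*Low frequencies.* We use the uncertainty argument of Donoho and Stark (1989). By (i) at scale one, $[U\chi]$ is negligible outside a set of at most $3mn^{2\delta}$ indices. Fourier inversion reads $(U\chi)(\omega)=m^{-1/2}\sum_r[U\chi]_re^{-i\omega r/m}$ for $|\omega|\le2$. The Cauchy–Schwarz inequality then gives $\|U\chi\|_\infty\le Cn^\delta\|U\chi\|_2+\mathrm{negl}$. Hence
$$\|U\chi(\cdot/\lambda)\|_2\le C\lambda^{1/2}n^\delta\|U\chi\|_2+\mathrm{negl}\le\tfrac12\|U\chi\|_2+\mathrm{negl}.$$
Therefore $\|U\chi\|_2\le2\|U\mu\|_2+\mathrm{negl}$. As $f_n$ is bounded, $\|[U\chi f_n]\|_{\mathbb Z}$ also satisfies the bound in (12).

*High frequencies.* Let $\tilde\chi$ be smooth, equal to one on $[-1,1]$ and supported in $[-2,2]$. The function $\tilde\chi(1-\chi)/d$ is smooth at scale one. For $I_1=\{|r|\le n-2mn^\delta\}$, fact (ii) gives $\|[U(1-\chi)f_n]\|_{I_1}\le CN_\ell(v)+\mathrm{negl}$. Altogether,
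$$\|v\|_{I_1}\le C\lambda^{-\gamma-\beta-j}N_\ell(v)+\mathrm{negl}.$$

*The ends of the design.* Summing $\gamma$ times shows that any sequence satisfies
$$\sum_{i=1}^{M+\gamma}x_i^2\le CM^{2\gamma}\Big\{\sum_{i=1}^\gamma x_i^2+\sum_{i=1}^M(\Delta_1^\gamma x)_i^2\Big\}.$$
Every design index is within $5n^\delta$ steps of length $\ell$ from $I_1$. Apply the inequality at both ends of every progression of step $\ell$. This gives
$$1=|v|\le Cn^{\gamma\delta}\{\|v\|_{I_1}+N_\ell(v)\}\le Cn^{(C_1-1)\delta}N_\ell(v)+\mathrm{negl},$$
which proves the lemma. □

Until the proof of Theorem 1, the i.i.d. errors are assumed to satisfy
$$E\epsilon_r=0,\quad E\epsilon_r^2=1,\quad E|\epsilon_r|^q\le C,\quad|\epsilon_r|\le2B,\qquad\text{where }B=\sqrt m/L^2.\tag{13}$$
Such errors satisfy (9). Let $\varphi$ be their characteristic function. Let $\mathcal S$ be the set of multiples of $Q=\lceil L^2\rceil$ in $\{-n,\dots,n\}$. We fix
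$$A_0=q+4,\quad\gamma=\Big\lceil\frac{2A_0+3}{c_0}\Big\rceil,\quad\Omega=n^{(C_1+1)\delta},\quad s_n=\frac{n^{-2\delta}}\Omega,\quad R=\lceil q/\delta\rceil.$$
The constants $\gamma$ and $C_1$ do not depend on $\delta$. We take $\delta$ so small that $s_n\ge1/n$.

**Lemma 8.** *If $y$ is good, $v\in V(y,A_0)$ and $\Omega\le|v|\le n^{A_0+1}$, then*
$$\prod_{r\in\mathcal S}|\varphi(v_r)|\le\exp(-cn^{2\delta}/L^2).$$

*Proof.* Let
$$\vartheta(x)=(1-|\varphi(x)|^2)^{1/2}=2^{-1/2}\|e^{ix(\epsilon_0-\epsilon_1)}-1\|_{L^2}.$$
This function is even and subadditive, a property familiar from Littlewood–Offord theory (Halász, 1977; Tao and Vu, 2008). The third moment bound gives $\vartheta(x)^2\ge x^2/2$ for $|x|\le c$.

Consider the steps $\ell=Q,2Q,4Q,\dots$, ending with the one in $(m/2,m]$. The extension of $v$ has $\|v\|_{\mathbb Z}\le n^{2A_0+2}$. Hence $N_Q(v)\le(Q/m)^\gamma n^{2A_0+2}\le1$. At the last step, Lemma 7 gives $N_\ell(v)\ge n^\delta$. Also $N_{2\ell}(v)\le2^\gamma N_\ell(v)$, since $(\Delta_{2\ell}v)_r=(\Delta_\ell v)_r+(\Delta_\ell v)_{r+\ell}$. Some step $\ell$ therefore satisfies
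$$n^\delta\le N_\ell(v)\le2^\gamma n^\delta.$$

Apply Lemma 6 to $x=\Delta_\ell^\gamma v$ on $I=\{-n,\dots,n-\gamma\ell\}$. It gives $\max_I|x_r|=o(1)$ and $\|x\|^2_{I\cap\mathcal S}\ge cn^{2\delta}/Q$. The operator $\Delta_\ell^\gamma$ has integer coefficients of total modulus $2^\gamma$, and $Q$ divides $\ell$. Subadditivity and Minkowski's inequality now yield
$$4^\gamma\sum_{r\in\mathcal S}\vartheta(v_r)^2\ge\sum_{r\in I\cap\mathcal S}\vartheta(x_r)^2\ge cn^{2\delta}/Q.$$
It remains to use $|\varphi|\le\exp(-\vartheta^2/2)$. □

The next lemma is a Richardson extrapolation. It expresses the law of $\|\epsilon\|_*$ through laws with added Gaussian noise. With $\Gamma$ independent of $\epsilon$, set
$$H_i(u)=P(\|\epsilon+\sqrt i\,s_n\Gamma\|_*\le u).$$

**Lemma 9.** *Uniformly for $u\ge u_0$,*
$$\sum_{i=0}^R(-1)^i\binom RiH_i(u)=O(n^{-q}).$$

*Proof.* Write $\epsilon=y+\epsilon_{\mathcal S}$, where $\epsilon_{\mathcal S}$ retains the coordinates in $\mathcal S$. By Lemma 5, $y$ is good outside a negligible event. By (5) and (6), $\langle w_t,\epsilon_{\mathcal S}\rangle$ has variance $O(L^{-2})$ and summands bounded by $O(L^{-2})$. Bernstein's inequality on a grid of mesh $n^{-2}$ shows that $P(\|\epsilon_{\mathcal S}\|_*>1)$ is negligible.

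Condition on a good $y$, and put $J=J(y)$, $V=V(y,A_0)$ and $\eta=n^{-A_0}$. Let $\Gamma'$ be an independent copy of $\Gamma$, and let $\psi$ be the density on $V$ of $S_0=P_V(\epsilon_{\mathcal S}+\eta\Gamma')$. Its Fourier transform is
$$\hat\psi(v)=e^{-\eta^2|v|^2/2}\prod_{r\in\mathcal S}\varphi(v_r).$$
A ball of polynomial radius in $V$ has volume at most $\exp(Cn^\delta L^2)$. Using Lemma 8 for $|v|\le n^{A_0+1}$ and the Gaussian factor beyond, we obtain
$$\int_{|v|>\Omega}|v|^{2R}|\hat\psi(v)|\,dv\le\exp(-n^{3\delta/2}).\tag{14}$$

Let $\partial$ be a product of $2R$ derivatives in unit directions of $V$. Take a univariate Schwartz function $\phi$ whose Fourier transform equals one on $[-1,1]$. Convolve $\psi$ with $\Omega\phi(\Omega\,\cdot)$ once along each of the $2R$ directions, and call the result $\psi_0$. Then $\|\partial\psi_0\|_1\le(\Omega\|\phi'\|_1)^{2R}$. Since $\hat\psi_0=\hat\psi$ for $|v|\le\Omega$, (14) gives
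$$\|\partial\psi-\partial\psi_0\|_\infty\le C\exp(-n^{3\delta/2}).$$
Hence the integral of $|\partial\psi|$ over the ball of radius $2n$ is at most $C\Omega^{2R}$. Outside that ball it is negligible, by Gaussian tails and $|\epsilon_{\mathcal S}|\le n$. For the Laplacian $\nabla^2$ on $V$ we conclude that
$$\|(\nabla^2)^R\psi\|_1\le C(\Omega^2\dim V)^R.$$

Put $S_i=S_0+\sqrt i\,s_nP_V\Gamma$. Its density is the heat flow of $\psi$ at time $is_n^2$. The $R$th difference of these densities thus has $L^1$ norm at most $C(s_n^2\Omega^2\dim V)^R=O(n^{-q})$. Consequently, the functions
$$\tilde H_i(u)=P\Big(y\text{ is good and }\sup_{t\in J}|\langle w_t,y+S_i\rangle|\le u\Big)$$
satisfy the asserted identity for all $u$. (An empty supremum is zero, and the case $V=\{0\}$ contributes nothing to the alternating sum.)

Outside a negligible event, $|\langle w_t,\epsilon+\sqrt i\,s_n\Gamma\rangle|<u_0-1$ for $t\notin J$. For $t\in J$, (11) shows that this process differs from $\langle w_t,y+S_i\rangle$ by at most $\zeta=n^{2-A_0}$. For $u\ge u_0$ this gives
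$$\tilde H_0(u-\zeta)-\mathrm{negl}\le H_0(u)\le\tilde H_0(u+\zeta)+\mathrm{negl}.$$
For $i\ge1$, the same comparison and Lemma 5(c) give
$$\tilde H_i(u\pm\zeta)=H_i(u)+O(L\zeta/s_n+n^{-q})=H_i(u)+O(n^{-q}).$$
The identity for $\tilde H_i$ at the two points $u\pm\zeta$ now proves the lemma. □

### 5.3 Expansion of the smoothed law

Let $W(v_1,\dots,v_l)$ be the Wick product of $\langle v_1,\Gamma\rangle,\dots,\langle v_l,\Gamma\rangle$. It is symmetric and multilinear, and has second moment at most $l!\prod|v_a|^2$. Its conditional expectation given $P_V\Gamma$ is $W(P_Vv_1,\dots,P_Vv_l)$; see Janson (1997, Chapters 3 and 4). Differentiating the normal density gives
$$\partial_{r_1}\cdots\partial_{r_l}G_{s,u}(y)=s^{-l}E\big[1\{\|y+s\Gamma\|_*\le u\}\,W(e_{r_1},\dots,e_{r_l})\big].\tag{15}$$
In particular, these derivatives are $O(s^{-l})$ everywhere.

**Lemma 10.** *Fix $\nu$ with all $\nu_a\ge2$. For good $y$, $u\ge u_0$ and $1/n\le s\le1/L$,*
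$$\sum_{r_1,\dots,r_l}\ \sup_{\|y'-y\|_*\le1}\big|\partial_{r_1}^{\nu_1}\cdots\partial_{r_l}^{\nu_l}G_{s,u}(y')\big|\le C(n^\delta/s)^{|\nu|}m^{-\deg\nu/2}.$$
*If $0\le u'-u\le\eta$ with $\eta\ge1/n$, the same bound holds for $G_{s,u'}-G_{s,u}$ with an additional factor $(L\eta/s)^{1/2}$.*

*Proof.* Take $V=V(y,A)$ with $A$ large. In (15) at $y'$, replace the indicator by that of
$$\Big\{\sup_{t\in J(y)}|\langle w_t,y'+sP_V\Gamma\rangle|\le u\Big\}.$$
On $\{s\|\Gamma\|_*\le1\}$ the original process stays below $u_0-1$ outside $J(y)$. By (11) and Lemma 5, the two indicators thus differ with probability at most $n^{2-A}$. By Cauchy–Schwarz, the total change in the sum is $O(s^{-|\nu|}n^{l+1-A/2})$. For large $A$ this is smaller than either asserted bound.

The new indicator depends only on $P_V\Gamma$. Conditioning on this vector bounds each term by $Cs^{-|\nu|}\prod_a|P_Ve_{r_a}|^{\nu_a}$, uniformly in $y'$. Now use $\sum_r|P_Ve_r|^2=\dim V$ and (11). For the last assertion, retain the $L^2$ norm of the difference of the two indicators in the Cauchy–Schwarz step, and bound it by Lemma 5(c). □

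For $1\le\tau\le1+1/L$ we have $D_\nu G_{\sqrt\tau,u}(0)=E\,D_\nu G_{1/L,u}(\sqrt{\tau-L^{-2}}\,\Gamma)$. Lemmas 5(a) and 10 therefore give
$$|D_\nu G_{\sqrt\tau,u}(0)|\le C(Ln^\delta)^{|\nu|}m^{-\deg\nu/2},\qquad u\ge u_0.\tag{16}$$
By (15), Cauchy–Schwarz and Lemma 5(b), $c_\nu(u)$ is negligible for $u\le u_0$. Since Wick products are centered, Lemma 5(a) shows likewise that it is negligible for $u\ge L$. As $\delta$ is arbitrary, the first bound in (4) follows.

Give the operator $D_{(i)}$ degree $i-2$. For $0\le\tau\le1$, let $\mathcal E_\tau$ consist of the terms of degree at most $2p+1$ in the formal series $\exp\mathcal L_\tau$, where
$$\mathcal L_\tau=\sum_{i\ge3}(1-\tau^{i/2})\frac{\kappa_i}{i!}D_{(i)}.$$
Put $\bar r_n=m^{-p-1}+m^{1-q/2}$, so that $n^{-q}\le\bar r_n\le r_n$.

**Lemma 11.** *Under (13), for $u\ge u_0$ and $1\le i\le R$,*
$$|H_i(u)-\mathcal E_0G_{(1+is_n^2)^{1/2},u}(0)|\le n^{O(\delta)}\bar r_n.$$

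*Proof.* Let $s=\sqrt i\,s_n$ and $X_\tau=\sqrt\tau\,\epsilon+\sqrt{1-\tau}\,\Gamma$. The two quantities to be compared are the values of $E[\mathcal E_\tau G_{s,u}(X_\tau)]$ at $\tau=1$ and $\tau=0$.

We use the cumulant formula (Barbour, 1986): for smooth $f$ and $b\ge3$,
$$\Big|E[\epsilon_0f(\epsilon_0)]-\sum_{a=2}^{b-1}\frac{\kappa_a}{(a-1)!}Ef^{(a-1)}(\epsilon_0)\Big|\le C_bE|\epsilon_0|^b\sup_{|x|\le2B}|f^{(b-1)}(x)|.$$
The left side vanishes for polynomials of degree at most $b-2$, and Taylor's theorem gives the bound.

Let $G=D_\nu G_{s,u}$ come from a monomial of $\mathcal E_\tau$, and put $b=2p+4-\deg\nu$. Differentiate $EG(X_\tau)$. Apply the cumulant formula to each $\epsilon_r$ and Gaussian integration by parts to each $\Gamma_r$. The second derivatives cancel, leaving
$$\frac d{d\tau}EG(X_\tau)=\sum_{a=3}^{b-1}\frac{\kappa_a\tau^{a/2-1}}{2(a-1)!}E\,D_{(a)}G(X_\tau)+O\Big(E|\epsilon_0|^b\,E\sum_r\sup_{\|y'-X_\tau\|_*\le1}|\partial_r^bG(y')|\Big).$$
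Here we used that changing one coordinate by $4B$ moves a vector by $O(L^{-2})$ in $\|\cdot\|_*$. The displayed sum is the appropriate truncation of $-\partial_\tau\mathcal L_\tau$. After summation over the monomials, it cancels exactly against the contribution of $\partial_\tau\mathcal E_\tau$.

Each remainder corresponds to a tuple $\nu'=(\nu,b)$ with $\deg\nu'=2p+2$ and $|\nu'|\le3q$. The vector $X_\tau$ satisfies (9), and $|\kappa_a|\le CE|\epsilon_0|^a$. By Lemmas 5(a) and 10, the remainder is at most
$$C(n^\delta/s_n)^{3q}\prod_aE|\epsilon_0|^{\nu'_a}m^{1-\nu'_a/2}+\mathrm{negl}.$$
By (13), a factor in the product is $O(m^{1-\nu_a'/2})$ if $\nu_a'\le q$, and $O(m^{1-q/2})$ otherwise. The product is thus $O(\bar r_n)$. Integration over $\tau$ completes the proof. □

### 5.4 Proofs of the theorems

**Proof of Theorem 1.** Assume first (13), and let $u\ge u_0$. Put $e(\tau)=\mathcal E_0G_{\sqrt\tau,u}(0)$. Since $G_{s,u}$ is even, terms of odd degree vanish at the origin. Thus $e(1)$ is the expansion in (3). Lemmas 9 and 11 give
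$$\Big|H_0(u)-\sum_{i=1}^R(-1)^{i+1}\binom Rie(1+is_n^2)\Big|\le n^{O(\delta)}\bar r_n.$$
The sum differs from $e(1)$ by an $R$th difference of $e$. The heat equation gives $e^{(R)}(\tau)=2^{-R}D_{(2)}^R\mathcal E_0G_{\sqrt\tau,u}(0)$. By (16), that difference is at most
$$Cs_n^{2R}(Ln^\delta)^{2R+3q}=O(n^{-q}).$$
Hence (3) holds for $u\ge u_0$, with error $n^{O(\delta)}\bar r_n$.

For $u\le u_0$ the expansion is negligible and $H_0(u)\le H_0(u_0)$, so the bound holds for all $u$. Lemmas 9 and 5(c), together with the bound on $H_0(u_0)$, also give
$$H_0(u+x)-H_0(u)\le n^{O(\delta)}(x+\bar r_n)\qquad\text{for all }u\text{ and }x\ge0.\tag{17}$$

For general errors, write $\epsilon_r1\{|\epsilon_r|\le B\}=\mu+\varsigma\epsilon_r'$ with $\epsilon_r'$ standardized. The moment bound yields
$$|\mu|\le CB^{1-q},\qquad|\varsigma-1|\le CB^{2-q},\qquad|\kappa_a'-\kappa_a|\le CB^{a-q}\quad(3\le a\le q),$$
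and $\epsilon'$ satisfies (13). Let $\pi_n=nB^{-q}=L^{2q}nm^{-q/2}$. With probability at least $1-C\pi_n$ no error is truncated. In that case
$$\big|M_n-\varsigma\|\epsilon'\|_*\big|\le C\sqrt n\,|\mu|\le C\pi_n.$$
By (17), the distribution functions of $M_n$ and $\|\epsilon'\|_*$ differ by at most $n^{O(\delta)}r_n$ for $u\le L$. This extends to $u>L$ by monotonicity and Lemma 5(a).

Finally, by the first bound in (4), replacing $\kappa_a'$ by $\kappa_a$ changes the expansion by at most $n^{O(\delta)}B^{a-q}m^{1-a/2}\le n^{O(\delta)}\pi_n$. Since $\delta$ can be taken arbitrarily small, (3) and (4) follow. The error law has entered the estimates only through $C_q$. □

**Proof of Theorem 2.** Write $X(t)=\langle w_t,\Gamma\rangle$ and $M=\|\Gamma\|_*$.

(a) Extend $\Gamma$ to an i.i.d. sequence on $\mathbb Z$. By (5), the process $X^\infty(t)=\sum_{r\in\mathbb Z}w_t^\infty(r)\Gamma_r$ is stationary with covariance $\rho$. We have $\rho\in L^2$ and $\rho(t)=1-C_{K,2}t^2/2+o(t^2)$. For a centered stationary Gaussian process with these two properties, Theorem A1 and Corollary A1 of Bickel and Rosenblatt (1973) state that
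$$P\Big(\sup_{[0,T]}|X^\infty|\le u_n(x)\Big)\to\exp(-2e^{-x}).$$
By (7) and Assumption 4, $X-X^\infty$ has variance $O(h^c)$ on $[0,T]$, for some $c>0$. Its first two derivatives have bounded variance. A union bound on a grid of mesh $h$ gives
$$\sup_{[0,T]}|X-X^\infty|=O_P(h^{c/2}\sqrt L+hL)=o_P(1/\Lambda).$$
This proves the claim for $G_n$, and Theorem 1 with $p=0$ transfers it to $F_n$.

(b) Theorem 1 with $p=1$ and $q$ large gives $F_n-G_n=\kappa_4c_{(4)}/24+o(1/m)$ uniformly. It remains to evaluate $c_{(4)}$. Fix a small $\alpha>0$, and then a $\delta\le c_0\alpha^6/200$ which is also small relative to the exponent in Assumption 4.

*Step 1: integration by parts.* Let $\phi$ be a real even Schwartz function whose Fourier transform equals one on $[-1,1]$ and vanishes outside $[-2,2]$. For $|r|\le n/2$ let $v_r\in\mathbb R^{2n+1}$ have entries $m^{-1}\phi((r-r')/m)$. For $n/2<|r|\le n$ let $v_r$ be the projection of $e_r$ onto the piecewise polynomials in the proof of Lemma 6. In both cases
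$$\sup_t|\langle w_t,e_r-v_r\rangle|\le n^{-4}.$$
In the first case this holds because convolution on $\mathbb Z$ reproduces $w_t$ exactly and the terms with $|r'|>n$ are negligible. In the second case it follows from the Taylor approximation.

Define
$$Y(t)=m\sum_rw_t(r)W(v_r,v_r,v_r).$$
Let $t^*$ maximize $|X|$, and let $\iota$ be the sign of $X(t^*)$. Almost everywhere, the gradient of $M$ is $\iota w_{t^*}$. For Lipschitz $f$ we have $E[fW(v,\dots)]=E[\partial_vf\,W(\dots)]$. Apply this to
$$f=\eta^{-1}\int_u^{u+\eta}1\{M\le u'\}\,du',\qquad\eta=n^{-20\delta}.$$
Using it first in the directions $e_r-v_r$, we may replace three arguments of $W(e_r,e_r,e_r,e_r)$ by $v_r$. Using it then in the direction $e_r$, we get from (15)
$$\frac m\eta\int_u^{u+\eta}c_{(4)}(u')\,du'=-\frac1\eta E\big[1\{u<M<u+\eta\}\,\iota Y(t^*)\big]+O(1/n).\tag{18}$$
The second part of Lemma 10, used as in (16), shows that the left side is $mc_{(4)}(u)+o(1)$ uniformly in $u$.

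*Step 2: the value of $Y$ at the maximum.* Within each of the two groups of indices, $\sum_{r'}|\langle v_r,v_{r'}\rangle|\le C$. The individual inner products are $O(1/m)$ in the first group and $O(n^\delta/m)$ in the second. The covariance of the Wick cubes is $6\langle v_r,v_{r'}\rangle^3$. Schur's test therefore gives
$$EY(t)^2\le C'+Cn^{2\delta}\sum_{|r|>n/2}w_t(r)^2\le2C',$$
where $C'$ does not depend on $\delta$; the last step uses (7) and Assumption 4. In the same way, $Y'$ and $Y''$ have variance $O(n^{2\delta})$. All moments of a fixed Gaussian chaos are comparable. Sobolev's inequality on unit intervals thus shows that $\sup_{[0,T]}|Y|$ has $L^2$ norm at most $n^{2\delta}$, and that $P(\sup_{[0,T]}|Y'|>n^{2\delta})$ is negligible.

Put $\xi_t=X(t)/|w_t|$. Expanding in the Hermite polynomials of $\xi_t$ gives the orthogonal decomposition
$$Y(t)=\sum_{a=0}^3\mathrm{He}_a(\xi_t)Y_a(t).$$
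Here $Y_a(t)$ is a chaos of order $3-a$, is independent of $\xi_t$, and has second moment at most $2C'$. By (7), uniformly in $t$,
$$Y_3(t)=m|w_t|^{-3}\sum_rw_t(r)\langle w_t,v_r\rangle^3\to\|K\|_4^4.$$
A chaos $Z$ of order $l$ satisfies $P(|Z|>x\|Z\|_2)\le C\exp(-cx^{2/l})$ (Janson, 1997, Theorem 6.7). Hence $P(|Y_a(t)|>\alpha\Lambda^{3-a})\le CT^{-c'\alpha^2}$ for $a\le2$, with $c'$ independent of $\alpha$ and $\delta$.

On a grid of mesh $n^{-2\delta}$, the probability that one of these events occurs at a point with $|\xi_t|\ge(1-2\alpha^3)\Lambda$ is at most $Cn^{2\delta}T^{4\alpha^3-c'\alpha^2}$. Part (a) and Gaussian concentration give $P(|M/\Lambda-1|>\alpha^3)\le2T^{-\alpha^6/2}$. Passing to the grid point nearest $t^*$, we conclude that for small $\alpha$
$$\iota Y(t^*)=(\|K\|_4^4+O(\alpha))\Lambda^3$$
outside an event of probability $O(n^{-98\delta})$. By Cauchy–Schwarz, this event contributes $o(1)$ to (18). Thus, uniformly in $u$,
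$$mc_{(4)}(u)=-(\|K\|_4^4+O(\alpha))\,\Lambda^3\,\frac{G_n(u+\eta)-G_n(u)}\eta+o(1).\tag{19}$$

*Step 3: the difference quotient.* Lemma 5(c) and (19) give $\sup_u|c_{(4)}(u)|=O(L^2/m)$. The set $\{(y,u):\|y\|_*\le u\}$ is convex, so $G_n$ is log-concave by Prékopa's theorem. The concave functions $\log G_n(u_n(x))$ converge to $-2e^{-x}$. Their difference quotients over shrinking intervals therefore converge locally uniformly to $2e^{-x}$. At $u=u_n(x)$, the quotient in (19) is thus
$$\Lambda\{2e^{-x}\exp(-2e^{-x})+o(1)\}.$$
Letting $\alpha\to0$ and using $\Lambda^4=4\log^2(1/h)$ proves the stated formula. Together with the uniform upper bound, it gives the exact order. □

**Proof of Theorem 4.** The function $g=\Psi*\theta$ is bounded, and $g'\in L^2$. A residual equals $\epsilon_r+d_r-\bar\epsilon_r$, where $d_r$ is $g(z_r)$ minus its group mean and $\bar\epsilon_r$ is the group mean of the errors. The $d_r$ are bounded and sum to zero in each group. By Cauchy–Schwarz, their mean square is at most $\|g'\|_2^2/(na_n)\le C/m$.

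Fix an integer $a\ge1$. By Rosenthal's inequality, the following hold outside a negligible event:

- All errors are at most $n^\delta$ in modulus.
- For $i\le a$, the overall mean of $\epsilon_r^i$ is within $n^{\delta-1/2}$ of $E\epsilon_0^i$, and every group mean is within $n^{\delta-1/4}$.
- The mean of $d_r\epsilon_r^{a-1}$ is at most $n^{\delta-1/2}$ in modulus.

The second statement shows that the means of $\bar\epsilon_r^{\,2}$ and $\bar\epsilon_r\epsilon_r^{a-1}$ are $O(n^{2\delta-1/2})$. Expand the $a$th power of the residuals to first order in $d_r-\bar\epsilon_r$, with a quadratic remainder. It follows that each fixed moment of $\hat P$ differs from that of $\epsilon_0$ by at most
$$\Delta=n^{O(\delta)}(n^{-1/2}+m^{-1}).$$
We work on this event. Corollary 3 with $p$ large gives
$$\sup_u|P^*(M_n^*\le u)-F_n(u)|\le Cn^\delta\Delta/m+C/n.\tag{20}$$

Let $\tilde\sigma^2$ be defined like $\hat\sigma^2$, with errors in place of observations. The squared increments of $g$ along the design have a bounded sum, so $E|\hat\sigma^2-\tilde\sigma^2|\le C/n$. Both $\tilde\sigma^2$ and $\hat\sigma^{*2}$ are averages of $\lfloor n/2\rfloor$ i.i.d. variables with mean one and bounded third moments. The variances of these variables are $(1+E\epsilon_0^4)/2$ and $(1+E^*\epsilon_0^{*4})/2$, which differ by $O(\Delta)$.

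By the mean central limit theorem (Esseen, 1958), a standardized sum of $N$ i.i.d. variables with bounded standardized third moment is within $L^1$-Wasserstein distance $CN^{-1/2}$ of the normal law. The law of $\hat\sigma^2$ and the bootstrap law of $\hat\sigma^{*2}$ are therefore within Wasserstein distance $C(n^{-1}+\Delta n^{-1/2})$. Each gives mass $O(1/n)$ to $[0,1/2)$.

Theorem 1 with $p$ and $q$ large gives $F_n(L)\ge1-C/n$. Together with (4), this yields
$$|F_n(u\sqrt x)-F_n(u\sqrt{x'})|\le Cn^\delta L|x-x'|+C/n\qquad(u\ge0,\ x,x'\ge1/2).$$
Now $M_n$ is independent of $\hat\sigma$, and $M_n^*$ is conditionally independent of $\hat\sigma^*$. Combining (20) with the Wasserstein bound, we find
$$\sup_u\big|P^*(M_n^*\le u\hat\sigma^*)-P(M_n\le u\hat\sigma)\big|\le\omega_n,\qquad\omega_n=n^{O(\delta)}(n^{-1}+m^{-2}).$$
Outside a negligible event, $q^*$ thus lies between the $(1-\alpha-\omega_n)$- and $(1-\alpha+\omega_n)$-quantiles of $u\mapsto P(M_n\le u\hat\sigma)$. By (4), the jumps of this function are $O(1/n)$. Hence $P(M_n\le q^*\hat\sigma)=1-\alpha+O(\omega_n)$, and $\delta$ is arbitrary. □
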